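# Lossless Rounding for Conditional Covariance Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional covariance minimization selects features by optimizing continuous weights inside a kernel and keeping the largest ones. We ask how many features such a weight vector actually uses. For normalized product kernels, we give a randomized rounding whose expected conditional covariance never exceeds the relaxed objective, in any dimension and under any distribution. None of its inclusion probabilities can be lowered. For the Gaussian kernel on $[-1,1]^d$ with bandwidth $\sigma$ and regularization $\varepsilon$, a weight budget of $m$ is worth $S=m/(2\sigma\sqrt\varepsilon)$ features, with an asymptotically sharp constant. Deterministic rounding needs order $S^2$ features, and keeping the $m$ largest weights is inconsistent even at the global optimum. Penalizing the exact feature count instead gives a consistent relaxation with a distribution-free oracle inequality.

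## 1 Introduction

Searching over subsets of features is expensive, so many kernel methods attach a continuous weight to each feature and optimize the weights instead [1, 2, 3]. A prominent example is the conditional covariance minimization (CCM) method of Chen, Stern, Wainwright and Jordan [1]. Its target is the subset of $m$ features that minimizes the trace of a conditional covariance operator. Its algorithm optimizes weights in $[0,1]^d$ that sum to at most $m$, and keeps the $m$ largest. The consistency theorem in [1] concerns exhaustive search, and does not say what a good weight vector implies about any subset.

Earlier results bearing on this question fall into two groups. The first studies which weights vanish or become large [5, 6, 7, 8]. For instance, Ruan et al. [7] prove exact support recovery at global minimizers when the relevant and irrelevant features are independent. Such results assume that a small sufficient set exists, and they restrict the distribution.

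The second group approximates a predictor from incomplete inputs. For linear models, Pilanci et al. [9] analyze randomized rounding of a Boolean relaxation. The equivalence of dropout and ridge regression [10, 11] is the linear prototype of our main theorem. For tensor product spaces, Hinrichs et al. [12] bound the error of discarding the coordinates with the smallest weights, an approach that here needs quadratically more features than ours. Cesa-Bianchi et al. [13] build unbiased estimates of Gaussian kernel predictors from noisy inputs, with second-moment bounds exponential in the squared input norm over the squared bandwidth. Lastly, the idea of replacing one coordinate at a time by an erasure comes from channel comparison in information theory [14].

In this paper, we determine exactly how often each feature must be kept for rounding to lose nothing. The main tool is an unbiased estimator of a kernel predictor that reads few coordinates, with a variance bound free of both the dimension and the total weight. We assume no sparsity and no independence. We then extend the bounds to radial kernels and derive a corrected relaxation with finite-sample guarantees. We close with examples showing that the bounds are sharp.

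## 2 Formulating the rounding problem

Let $X$ take values in $\mathcal X_1\times\dots\times\mathcal X_d$, and let $Y$ be a real response with finite variance. Whenever a specific kernel is named, we take $\mathcal X_j=[-1,1]$.

### 2.1 From a subset perspective

For a characteristic kernel and $T\subseteq[d]$, the conditional covariance operator satisfies
$$\langle g,\Sigma_{YY|X_T}\,g\rangle=\mathbb E\operatorname{var}(g(Y)\mid X_T)$$
for all $g$ in the reproducing kernel Hilbert space (RKHS) on the responses [4]. We take this as its definition. With the linear kernel on $Y$, its trace is the CCM criterion
$$Q(T)=\mathbb E\operatorname{var}(Y\mid X_T).$$
This is the least mean squared error of any predictor based on $X_T$.

### 2.2 From a weight perspective

Given a kernel $k$, let $H_w$ be the RKHS of $k_w(x,x')=k(w\odot x,w\odot x')$. The relaxation in [1] works over
$$W_m=\{w\in[0,1]^d:\mathbf 1^\top w\le m\}.$$
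Its population objective is
$$J_\varepsilon(w)=\min_{f\in H_w,\;c\in\mathbb R}\ \mathbb E\,(Y-f(X)-c)^2+\varepsilon\|f\|^2. \tag{1}$$
Under the empirical distribution this becomes
$$\hat J_\varepsilon(w)=\varepsilon\,\mathbf y^\top(G_{w\odot X}+n\varepsilon I_n)^{-1}\mathbf y,$$
where $\mathbf y$ and the kernel matrix $G_{w\odot X}$ are centered. Up to the factor $\varepsilon$, this is the objective optimized in [1].

A *rounding* of $w$ is a random subset $T$, independent of $(X,Y)$, whose law depends only on $w$, $\varepsilon$ and the kernel. We call it *lossless* if
$$\mathbb E_T\,Q(T)\le J_\varepsilon(w)\quad\text{for every distribution of }(X,Y).$$
Keeping all $d$ features is lossless, and we want to keep as few as possible. Multiplying a feature by a small positive weight destroys no information, so any saving must come from the regularization.

## 3 Product kernels

Suppose that
$$k_w(x,x')=\prod_{j=1}^d k_j(x_j,x_j'),\qquad k_j(z,z)=1,$$
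where the weight $w_j$ has been absorbed into $k_j$. We assume that each $k_j$ is measurable with a separable RKHS $H_j$. Then $H_w=H_1\otimes\dots\otimes H_d$. Define
$$\eta_j=\tfrac12\sup_{z,z'}\,(1-k_j(z,z')),\qquad \rho_j=\frac{\eta_j}{1-\eta_j}.$$
We assume $\eta_j<1$, which holds for every nonnegative kernel.

For the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|_2^2/(2\sigma^2))$, we have
$$\eta_j=\tfrac12(1-e^{-2\theta_j}),\qquad \rho_j=\tanh\theta_j,\qquad \theta_j=w_j^2/\sigma^2. \tag{2}$$
The same formulas hold for the Laplace kernel $\exp(-\|x-x'\|_1/\sigma)$, with $\theta_j=w_j/\sigma$.

The following lemma supplies a value to use when a coordinate is missing. All proofs are in the appendix.

**Lemma 1.** *There is a Lipschitz map $c_j:H_j\to\mathbb R$ such that, for all $h\in H_j$ and $z\in\mathcal X_j$,*
$$(h(z)-c_j(h))^2\le\rho_j\,\big(\|h\|^2-h(z)^2\big).$$

The subtracted term is what makes the lemma useful. The error caused by a missing coordinate is charged to the squared norm that is lost when that coordinate is evaluated. These losses telescope across coordinates.

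## 4 Proposed method

We first show that every function in $H_w$ can be evaluated from a random subset of its arguments.

**Theorem 2 (Sparse Evaluation).** *Let $\tau\in[0,1]$. Let $T$ contain each $j$ independently with probability $p_j$, where $(1-p_j)\rho_j\le\tau p_j$. For every $f\in H_w$ there are measurable functions $g_T$ such that, for every $x$,*
$$\mathbb E_T\,g_T(x_T)=f(x),\qquad \operatorname{var}_T\,g_T(x_T)\le\tau\,\big(\|f\|^2-f(x)^2\big).$$

The ridge penalty in (1) can pay for this variance. Define
$$q_j=\frac{\eta_j}{\eta_j+\varepsilon},\qquad N_\varepsilon(w)=\sum_{j=1}^d q_j.$$
Our method, which we call *ridge rounding*, returns the empty set with probability $\varepsilon/(1+\varepsilon)$. Otherwise it keeps each feature $j$ independently with probability $(1+\varepsilon)q_j\le1$. Thus $\mathbb P(j\in T)=q_j$ and $\mathbb E|T|=N_\varepsilon(w)$.

**Theorem 3 (Optimal Lossless Rounding).** *For every kernel as in Section 3 and every $\varepsilon>0$, ridge rounding is lossless. Conversely, every lossless rounding satisfies $\mathbb P(j\in T)\ge q_j$ for all $j$.*

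In this sense, $N_\varepsilon(w)$ is exactly the number of features that $w$ uses.

Replacing $Y$ by $g(Y)$ turns (1) into the quadratic form of the regularized conditional covariance operator for $k_w$. Theorem 3 therefore gives
$$\mathbb E_T\,\Sigma_{YY|X_T}\preceq\Sigma_{YY}-\Sigma_{YX}(\Sigma_{XX}+\varepsilon I)^{-1}\Sigma_{XY}.$$
So the same rounding serves every kernel on the responses, including the one used for multi-class classification.

We can now convert the weight budget into a number of features.

**Corollary 4.** *Let $w\in W_m$. For the Laplace kernel, $N_\varepsilon(w)\le m/(\sigma\varepsilon)$. For the Gaussian kernel,*
$$N_\varepsilon(w)\le S:=\frac{m}{2\sigma\sqrt\varepsilon}.$$
*In the Gaussian case with $\varepsilon\le1$, for every distribution and every $\delta>0$ there is also a fixed subset $T$ with*
$$|T|\le S+\sqrt{S/\delta},\qquad Q(T)-Q([d])\le(1+\delta)\big(J_\varepsilon(w)-Q([d])\big).$$

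If $2\sigma\sqrt\varepsilon\ge1$, rounding loses nothing and respects the nominal budget $m$ on average. For the value $\varepsilon=0.001$ used in [1], this holds when $\sigma^2\ge250$.

Taking $Y=f(X)$ gives an approximation theorem. Under any distribution on $[-1,1]^d$, a Gaussian kernel predictor $f\in H_w$ is within mean squared error $2\varepsilon\|f\|^2$ of a function of at most $S+\sqrt S$ coordinates.

The product structure can be relaxed. For $\alpha\in[1,2]$ and a probability measure $\mu$ on $[0,\infty)$, consider
$$k(x,x')=\kappa(\|x-x'\|_\alpha),\qquad \kappa(u)=\int e^{-tu^\alpha}\mu(dt). \tag{3}$$
This class includes the Matérn and inverse multiquadric kernels.

**Corollary 5.** *Let $k$ have the form (3), and let $w\in W_m$ and $s>0$. Keep each feature independently with probability $\min(1,sw_j/m)$. Then $\mathbb E|T|\le s$ and, for every distribution,*
$$\mathbb E_T\,Q(T)\le\Big(1+\frac{2\,(1-\kappa(2m/s))}{\varepsilon}\Big)J_\varepsilon(w).$$

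## 5 Optimization

### 5.1 Calibrated relaxation

Chen et al. [1] also consider moving the budget into the objective as a multiple of $\mathbf 1^\top w$. Theorem 3 suggests solving instead
$$\min_{w\in[0,1]^d}\ \hat J_\varepsilon(w)+\lambda N_\varepsilon(w). \tag{4}$$
Smooth surrogates for cardinality are classical [15]. For this one, Theorem 3 and the bound $N_\varepsilon(\mathbf 1_T)\le|T|$ give
$$\min_T\{Q(T)+\lambda|T|\}\ \le\ \min_w\{J_\varepsilon(w)+\lambda N_\varepsilon(w)\}\ \le\ \min_T\{J_\varepsilon(\mathbf 1_T)+\lambda|T|\}.$$
The relaxation gap is therefore at most the regularization bias of the best subset. The next theorem is the finite-sample version.

**Theorem 6 (Guarantees After Rounding).** *Use the Gaussian kernel and $n$ i.i.d. samples, with $|Y|\le1$ and $\varepsilon\in(0,1]$. Let $\hat w$ be computed from the sample, and let $\hat T$ be its ridge rounding.*

*(a) If $\|\hat w\|_2^2\le L\sigma^2$ almost surely, then for a universal constant $C$,*
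$$\mathbb E\,Q(\hat T)\le\mathbb E\,\hat J_\varepsilon(\hat w)+\frac C\varepsilon\sqrt{\frac{1+L\log(2d)}{n}}.$$

*(b) If $\hat w$ solves (4) with $\lambda\in(0,1]$, then for a constant $C_\sigma$ depending only on $\sigma$,*
$$\mathbb E\big[Q(\hat T)+\lambda|\hat T|\big]\le\min_T\{J_\varepsilon(\mathbf 1_T)+\lambda|T|\}+\frac{C_\sigma}{\varepsilon}\sqrt{\frac{\log(2d)}{\lambda n}}.$$

*(c) In the setting of (b), fix the distribution, $\sigma$ and $\lambda$. If $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, then $\hat T$ minimizes $Q(T)+\lambda|T|$ with probability tending to one.*

### 5.2 Computational issues

**Local optimization.** Problem (4) is smooth but nonconvex, and we do not claim that gradient methods find its global minimum. Part (a) needs no optimality. It applies to any iterate of the original CCM algorithm, with $L=m/\sigma^2$. Ridge rounding then takes $O(d)$ time.

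**Evaluating the predictor.** Selecting features does not require computing $g_T$. When each feature takes two values, it nevertheless has a closed form. For $f=\sum_i\beta_ik_w(x_i,\cdot)$ we may take
$$g_T(x_T)=\sum_i\beta_i\prod_{j\in T}\Big(1-\frac{1-k_j(x_{ij},x_j)}{p_j}\Big). \tag{5}$$

## 6 Examples

We now study synthetic distributions on which the objectives can be analyzed directly. The kernel is Gaussian unless stated otherwise.

### 6.1 Sorting the weights

The consistency theorem of [1] does not extend to relaxing and sorting, even with independent features and exact optimization.

**Proposition 7.** *Fix an integer $m\ge1$ and $\sigma,b>0$. Choose $d\ge m+2$ with $b^2>\tanh(\sigma^{-2})^{d-2}$. Let $X$ be uniform on $\{-1,1\}^d$, and let*
$$Y=X_1+b\,X_2X_3\cdots X_d.$$
*Let $\varepsilon_n\to0$ be positive, and let $\hat w_n$ minimize $\hat J_{\varepsilon_n}$ over $W_m$. Almost surely, for all large $n$, the first feature has strictly the smallest weight.*

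The $m$ features with the largest weights are then jointly independent of $Y$. Yet $X_1$ alone explains a fraction $1/(1+b^2)$ of the variance, which can be arbitrarily close to one.

Sorting does work if enough features are kept. It is asymptotically the best deterministic rounding.

**Proposition 8.** *Let $s\geq 1$ be an integer.*

*(a) If $w\in W_m$ and $T$ indexes its $s$ largest entries, then $Q(T)\le(1+S^2/s)J_\varepsilon(w)$ for every distribution.*

*(b) Let $d=2s\ge m$ and $w=(m/d)\mathbf 1$. For every $T$ with $|T|\le s$, there is a distribution with*
$$\frac{Q(T)}{J_\varepsilon(w)}\ge1+\frac{1-e^{-2\varepsilon S^2/s}}{2\varepsilon}.$$

Since $\varepsilon S^2=m^2/(4\sigma^2)$, the last expression is $1+(1-o(1))S^2/s$ as $s\to\infty$ with $m,\sigma$ fixed. A deterministic rounding therefore needs order $S^2$ features to lose only a constant factor. Ridge rounding uses at most $S$ on average and loses nothing.

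### 6.2 Selecting with knowledge of the distribution

The converse in Theorem 3 concerns rules that see only the weights. In the worst case, knowing the distribution does not improve Corollaries 4 and 5.

**Proposition 9.** *Fix $m$ and the kernel. Let $T$ be a random subset independent of $(X,Y)$, whose law may depend on the distribution.*

*(a) For the Gaussian kernel, as $\varepsilon\to0$, there are distributions and weights $w\in W_m$ for which $\mathbb E_TQ(T)\le J_\varepsilon(w)$ forces $\mathbb E|T|\ge(1-o(1))S$.*

*(b) Let $k$ have the form (3), with $1-\kappa(u)\sim c_0u^\gamma$ as $u\to0$, where $c_0>0$ and $0<\gamma\le\alpha$. There is $c_1>0$ with the following property. For every large integer $s$, there are a distribution and $w\in W_m$ such that $\mathbb E|T|\le s$ forces*
$$\frac{\mathbb E_TQ(T)}{J_\varepsilon(w)}\ge\frac{c_1}{\varepsilon s^\gamma}\quad\text{for all }\varepsilon>0.$$

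Together with Corollary 5, this shows that order $\varepsilon^{-1/\gamma}$ features are necessary and sufficient to match the relaxation within a constant factor.

## 7 Conclusion

For a normalized product kernel, a weight vector uses exactly $\sum_j\eta_j/(\eta_j+\varepsilon)$ features, in the sense of lossless rounding. This count tells us what the CCM budget buys, shows that randomization saves a square root over sorting, and leads to a consistent relaxation. The budget bounds rely on bounded features. It remains open when the calibrated relaxation can be solved efficiently.

## A Appendix

### A.1 Proof of Lemma 1

Drop the index $j$, and write $\phi(z)=k_j(z,\cdot)$, a unit vector. If $\psi$ is the angle between $\phi(z)$ and $\phi(z')$, then
$$\tan^2(\psi/2)=\frac{1-k_j(z,z')}{1+k_j(z,z')}\le\rho.$$
Let $R_z=\|h-h(z)\phi(z)\|$, so that $R_z^2=\|h\|^2-h(z)^2$. We claim that
$$|h(z)-h(z')|\le\sqrt\rho\,(R_z+R_{z'}). \tag{6}$$

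By homogeneity we may assume $\|h\|=1$. Let $a,a'\in[0,\pi]$ be the angles that $h$ makes with $\phi(z)$ and $\phi(z')$. Then $h(z)=\cos a$ and $R_z=\sin a$, and likewise for $z'$. The triangle inequality for angles gives $|a-a'|\le\psi<\pi$. Now (6) follows from the identity
$$|\cos a-\cos a'|=(\sin a+\sin a')\tan(|a-a'|/2).$$

Define $c(h)=\sup_z\{h(z)-\sqrt\rho R_z\}$. By (6), for every $z$,
$$h(z)-\sqrt\rho R_z\le c(h)\le h(z)+\sqrt\rho R_z,$$
which is the required inequality. The map $c$ is a supremum of $(1+\sqrt\rho)$-Lipschitz functions of $h$, so it is Lipschitz. ∎

### A.2 Proof of Theorem 2

Let $G_j=H_{j+1}\otimes\dots\otimes H_d$, with $G_d=\mathbb R$, and fix an orthonormal basis $(e_i)$ of $G_j$. For $F=\sum_ih_i\otimes e_i\in H_j\otimes G_j$, set
$$F[z]=\sum_ih_i(z)e_i,\qquad a_j(F)=\sum_ic_j(h_i)e_i.$$
Since $c_j$ is Lipschitz and $c_j(0)=0$, the map $a_j$ is well defined and Lipschitz. Summing Lemma 1 over $i$ gives
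$$\|F[z]-a_j(F)\|^2\le\rho_j\big(\|F\|^2-\|F[z]\|^2\big). \tag{7}$$

Fix $x$. Starting from $F_0=f$, define $F_j\in G_j$ by
$$\Delta_j=F_{j-1}[x_j]-a_j(F_{j-1}),\qquad F_j=a_j(F_{j-1})+\frac{\mathbb 1\{j\in T\}}{p_j}\,\Delta_j.$$
Put $r_j=(1-p_j)/p_j$. If $p_j=0$, then $\rho_j=0$ and $\Delta_j=0$, and we set both the last term and $r_j$ to zero. In all cases $r_j\rho_j\le\tau$.

Step $j$ uses $x_j$ only when $j\in T$. Hence $g_T(x_T):=F_d$ is a measurable function of $x_T$.

Let $\Phi_j=\bigotimes_{i>j}k_i(x_i,\cdot)$, a unit vector in $G_j$, with $\Phi_d=1$. Define
$$M_j=\langle F_j,\Phi_j\rangle,\qquad V_j=(1-\tau)M_j^2+\tau\|F_j\|^2.$$
Write $\mathbb E_j$ for the expectation given $T\cap[j-1]$. Then $\mathbb E_jF_j=F_{j-1}[x_j]$, so $\mathbb E_jM_j=M_{j-1}$. Moreover,
$$\mathbb E_jM_j^2=M_{j-1}^2+r_j\langle\Delta_j,\Phi_j\rangle^2\le M_{j-1}^2+r_j\|\Delta_j\|^2,$$
$$\mathbb E_j\|F_j\|^2=\|F_{j-1}[x_j]\|^2+r_j\|\Delta_j\|^2.$$
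Combining these with (7) and $r_j\rho_j\le\tau$, we obtain
$$\mathbb E_jV_j\le(1-\tau)M_{j-1}^2+\tau\|F_{j-1}[x_j]\|^2+r_j\|\Delta_j\|^2\le V_{j-1}.$$

Finally, $M_0=f(x)$, $M_d=g_T$ and $V_d=g_T^2$. Therefore $\mathbb E_Tg_T=f(x)$ and $\mathbb E_Tg_T^2\le(1-\tau)f(x)^2+\tau\|f\|^2$. ∎

To obtain (5), suppose that $\mathcal X_j$ has two points. The constant function $1$ then lies in $H_j$ and has squared norm $1+\rho_j$. The vector $k_j(z,\cdot)-1$ is orthogonal to $k_j(z,\cdot)$ and has squared norm $\rho_j$. By Cauchy–Schwarz, $c_j(h)=\langle h,1\rangle$ satisfies Lemma 1. With this choice the recursion is linear, and $c_j(k_j(z,\cdot))=1$ gives (5).

### A.3 Proof of Theorem 3

Let $\tau=\varepsilon/(1+\varepsilon)$. A direct calculation gives $(1+\varepsilon)q_j=\rho_j/(\rho_j+\tau)$. So Theorem 2 applies to the set $T'$ sampled independently with these probabilities.

Let $B$ be an independent Bernoulli variable with mean $1/(1+\varepsilon)$. Ridge rounding returns $T=T'$ if $B=1$, and $T=\emptyset$ otherwise. For $f\in H_w$, put
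$$Z=(1+\varepsilon)B\,g_{T'}(X_{T'}).$$
Given $(B,T')$, this is a function of $X_T$. By Theorem 2,
$$\mathbb E[Z\mid X,Y]=f(X),\qquad \mathbb E[Z^2\mid X,Y]\le f(X)^2+\varepsilon\|f\|^2.$$
Consequently, for every $c\in\mathbb R$,
$$\mathbb E_TQ(T)\le\mathbb E(Y-Z-c)^2\le\mathbb E(Y-f(X)-c)^2+\varepsilon\|f\|^2. \tag{8}$$
Minimizing over $f$ and $c$ proves that ridge rounding is lossless.

For the converse, let $(X,Y)$ be uniform on two points $(x,1)$ and $(x',-1)$, where $k_w(x,x')=1-2\eta$ and $\eta>0$. The least squared norm of a function with $f(x)-f(x')=2t$ is $t^2/\eta$. Hence
$$J_\varepsilon(w)=\min_t\Big\{(1-t)^2+\frac{\varepsilon t^2}\eta\Big\}=\frac{\varepsilon}{\varepsilon+\eta}. \tag{9}$$
If $x$ and $x'$ differ only in coordinate $j$, then $Q(T)=\mathbb 1\{j\notin T\}$. A lossless rounding must therefore have $\mathbb P(j\in T)\ge\eta/(\eta+\varepsilon)$. Taking the supremum over such pairs gives $q_j$. When $\eta_j=0$ there is nothing to prove. ∎

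### A.4 Proof of Corollary 4

By (2), $\eta_j\le\rho_j\le\theta_j$. For the Laplace kernel this gives $q_j\le w_j/(\sigma\varepsilon)$. For the Gaussian kernel it gives
$$q_j\le p_j:=\frac{w_j^2}{w_j^2+\varepsilon\sigma^2}\le\frac{w_j}{2\sigma\sqrt\varepsilon}.$$
Summing over $j$ proves the first two claims.

Now sample $T$ independently with probabilities $p_j$. Theorem 2 applies with $\tau=\varepsilon$, and (8) with $Z=g_T(X_T)$ gives $\mathbb E_TQ(T)\le J_\varepsilon(w)$.

The mean and variance of $|T|$ are at most $S$. By Cantelli's inequality, the event $|T|\le S+\sqrt{S/\delta}$ has probability at least $1/(1+\delta)$. Since $Q(T)-Q([d])$ is nonnegative, its conditional mean on this event is at most $(1+\delta)(J_\varepsilon(w)-Q([d]))$. Some subset in the event does at least as well as this mean. ∎

### A.5 Proof of Corollary 5

Let $h=m/s$, and define the seminorm
$$|f|_*=\big(\mathbb E_T\,\mathbb E\operatorname{var}(f(X)\mid X_T)\big)^{1/2}\le\|f\|_\infty.$$
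Let $k^t$ be the product kernel $\exp(-t\|w\odot(x-x')\|_\alpha^\alpha)$, with norm $\|\cdot\|_t$, and put $\tau_t=t(2h)^\alpha/2$.

If $w_j\ge h$, then $p_j=1$. If $w_j<h$, then for $k^t$ we have
$$\rho_j\le t(2w_j)^\alpha/2=\tau_t(w_j/h)^\alpha\le\tau_tp_j.$$
So Theorem 2 applies when $\tau_t\le1$. When $\tau_t>1$ we use $\|f\|_\infty\le\|f\|_t$. In both cases
$$|f|_*^2\le\min(1,\tau_t)\,\|f\|_t^2\le2\big(1-e^{-t(2h)^\alpha}\big)\|f\|_t^2.$$

For a finite sum $f=\sum_i\beta_ik_w(x_i,\cdot)$, put $f_t=\sum_i\beta_ik^t(x_i,\cdot)$. Then $f=\int f_t\,d\mu$ and $\|f\|^2=\int\|f_t\|_t^2\,d\mu$. The Minkowski and Cauchy–Schwarz inequalities give
$$|f|_*^2\le v\|f\|^2,\qquad v=2(1-\kappa(2h)).$$
This extends to all $f\in H_w$ by density.

Predicting $Y$ by $c+\mathbb E[f(X)\mid X_T]$, we obtain
$$\mathbb E_TQ(T)\le\big(\|Y-f(X)-c\|_{L^2}+\sqrt v\,\|f\|\big)^2\le\Big(1+\frac v\varepsilon\Big)\big(\|Y-f(X)-c\|_{L^2}^2+\varepsilon\|f\|^2\big). \tag{10}$$
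Minimizing over $f$ and $c$ completes the proof. ∎

### A.6 Proof of Theorem 6

Let $\xi$ be a vector of independent random signs. We use two standard results.

- Symmetrization and contraction [16]: if $\ell(y,\cdot)$ is $\Lambda$-Lipschitz on the range of a class of functions $u$, then
$$\mathbb E\sup_u(P-P_n)\ell(y,u(x))\le\frac{2\Lambda}n\,\mathbb E\sup_u\sum_i\xi_iu(x_i).$$
- The Hanson–Wright inequality [17]: if $\|M\|_F\le n$, then $\mathbb P(\xi^\top M\xi>\operatorname{tr}M+nt)\le2e^{-t/C}$ for all $t\ge1$, with $C$ universal.

**Part (a).** Let $R=\varepsilon^{-1/2}\ge1$. Since $\hat J_\varepsilon\le1$, the empirical minimizer $(\hat f,\hat c)$ at $\hat w$ satisfies $\|\hat f\|_\infty\le\|\hat f\|\le R$ and $|\hat c|\le2R$. On the class of all pairs with these bounds, the squared loss is $8R$-Lipschitz. Applying (8) to $(\hat f,\hat c)$ gives
$$\mathbb E\,Q(\hat T)-\mathbb E\,\hat J_\varepsilon(\hat w)\le16R\Big(\frac{2R}{\sqrt n}+\frac Rn\Big(\mathbb E\sup_w\xi^\top K_w\xi\Big)^{1/2}\Big). \tag{11}$$
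Here $K_w$ is the kernel matrix, and the supremum is over $\sum_j\theta_j\le L$. This reduction to a quadratic chaos follows [18].

We may assume $L>0$. For $j\in[d]$, let $A_j$ have entries $1-(x_{aj}-x_{bj})^2/4\in[0,1]$. Let $A_0$ be the all-ones matrix, and put $\theta_0=L-\sum_{j\ge1}\theta_j$. With powers taken entrywise,
$$K_w=\sum_{l\ge0}e^{-2L}\frac{(2L)^l}{l!}\Big(\sum_{j=0}^d\frac{\theta_j}LA_j\Big)^{\circ l}.$$

The $l$th power is a convex combination of $(d+1)^l$ matrices that do not depend on $w$ and have entries in $[0,1]$. Each has trace and Frobenius norm at most $n$. By Hanson–Wright and a union bound, the expected maximum of their quadratic forms is $O(n(1+l\log(2d)))$. Averaging over the Poisson weights gives
$$\mathbb E\sup_w\xi^\top K_w\xi=O\big(n(1+L\log(2d))\big).$$
Substituting into (11) proves (a).

**Part (b).** Comparison with $w=0$ gives $\lambda N_\varepsilon(\hat w)\le1$. By concavity of $t\mapsto1-e^{-t}$,
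$$q_j\ge\tfrac23\eta_j\ge\tfrac13(1-e^{-2/\sigma^2})\,w_j^2.$$
So (a) applies with $L=O_\sigma(1/\lambda)$.

We have $\mathbb E|\hat T|=\mathbb EN_\varepsilon(\hat w)$. For any fixed $T$, optimality of $\hat w$ gives
$$\mathbb E\big[\hat J_\varepsilon(\hat w)+\lambda N_\varepsilon(\hat w)\big]\le\mathbb E\hat J_\varepsilon(\mathbf 1_T)+\lambda|T|\le J_\varepsilon(\mathbf 1_T)+\lambda|T|.$$
Combining this with (a) proves (b).

**Part (c).** The Gaussian RKHS is dense in $L^2$ of any probability measure [19]. Hence $J_\varepsilon(\mathbf 1_T)\to Q(T)$ as $\varepsilon\to0$. By (b), the expected suboptimality of $\hat T$ tends to zero. There are finitely many subsets, so Markov's inequality gives the claim. ∎

### A.7 Proof of Proposition 7

On $\{-1,1\}^d$, the $j$th factor of the kernel equals $1-\eta_j+\eta_jx_jx_j'$. Writing $\chi_A(x)=\prod_{j\in A}x_j$, we get
$$k_w(x,x')=\sum_A\nu_A\chi_A(x)\chi_A(x'),\qquad \nu_A=\prod_{j\in A}\eta_j\prod_{j\notin A}(1-\eta_j). \tag{12}$$
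The least squared norm of a function that equals $\sum_Af_A\chi_A$ on the cube is therefore $\sum_Af_A^2/\nu_A$. For the function defining $Y$, this is
$$I(w)=\prod_{i=1}^d(1+\rho_i)\cdot\Big(\frac1{\rho_1}+\frac{b^2}{\rho_2\cdots\rho_d}\Big).$$
The map $I$ is continuous from $W_m$ to $(0,\infty]$, and has a finite minimum $I^*$.

Let $w$ be a minimizer, so all its entries are positive. Fix $j\ge2$. The second factor of $I$ equals $1/\rho_1+D/\rho_j$, where
$$D=\frac{b^2}{\prod_{i\ne1,j}\rho_i}>1.$$
If $w_1>w_j$, swapping these two weights preserves the first factor and strictly decreases the second. So $w_1$ is a smallest weight, and $w_1\le m/d<1$.

If $w_1=w_j$, moving a little weight from coordinate $1$ to coordinate $j$ is feasible. In that direction the first factor has zero derivative and the second has negative derivative, a contradiction. Thus $w_1<\min_{j\ge2}w_j$ at every minimizer of $I$.

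Now let $\hat f_n$ be the fitted function at $\hat w_n$. Comparison with an exact fit gives $\hat J_{\varepsilon_n}(\hat w_n)\le\varepsilon_nI^*$. Hence $\|\hat f_n\|^2\le I^*$, and the empirical variance of $Y-\hat f_n(X)$ tends to zero.

Almost surely, the empirical frequency of each point of the cube tends to $2^{-d}$. So the nonconstant coefficients of $\hat f_n$ converge to those of $Y$, and $I(\hat w_n)\le(1+o(1))I^*$. Every limit point of $\hat w_n$ therefore minimizes $I$. The claim follows by compactness of $W_m$. ∎

### A.8 Proof of Proposition 8

**Part (a).** If $t$ is the $s$th largest weight, then
$$\sum_{j\notin T}w_j^2\le t(m-st)\le\frac{m^2}{4s}.$$
Let $x^T$ be $x$ with the coordinates outside $T$ set to zero, as in the truncation argument of [12]. Then
$$(f(x)-f(x^T))^2\le2\big(1-k_w(x,x^T)\big)\|f\|^2\le\frac{m^2}{4s\sigma^2}\|f\|^2.$$
Now apply (10) with $v=m^2/(4s\sigma^2)=\varepsilon S^2/s$.

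**Part (b).** Let $Y$ be a uniform sign. Set $X_j=0$ for $j\in T$, and $X_j=Y$ otherwise. Then $Q(T)=1$. At least $s$ coordinates equal $Y$, so (9) holds with $\eta\ge\frac12(1-e^{-2\varepsilon S^2/s})$. The ratio $Q(T)/J_\varepsilon(w)$ equals $1+\eta/\varepsilon$. ∎

### A.9 Proof of Proposition 9

We take $w=(m/d)\mathbf 1$ throughout, which lies in $W_m$ once $d\ge m$.

**Part (a).** Let $X$ be uniform on $\{-1,1\}^d$, and let $Y=d^{-1/2}\sum_jX_j$. By (12),
$$Q(T)=1-\frac{|T|}d,\qquad J_\varepsilon(w)=\frac{\varepsilon}{\varepsilon+\nu},\qquad \nu=\eta_1(1-\eta_1)^{d-1}. \tag{13}$$
Choose $d=\lceil2S\rceil$. Then $\eta_1\sim\varepsilon$ and $d\eta_1\to0$, so $J_\varepsilon(w)\to1/2$. Hence $\mathbb E|T|\ge d(1-J_\varepsilon(w))\sim S$.

**Part (b).** Let $d=2s$ and $u=m/s\le1$. Two points of the cube at Hamming distance $l$ have kernel value $\kappa(l^{1/\alpha}u)$.

Suppose first that $\gamma=\alpha$, and use the distribution from (a). The formulas for $Q$ and $J_\varepsilon$ in (13) hold with
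$$\nu=\int\eta(t)(1-\eta(t))^{d-1}\mu(dt),\qquad \eta(t)=\tfrac12(1-e^{-tu^\alpha}).$$
Since $\eta(t)\le\min(1/2,\,tu/2)$, we have $(1-\eta(t))^{d-1}\ge e^{-2d\eta(t)}\ge e^{-2mt}$. Fatou's lemma gives
$$\liminf_{s\to\infty}\frac{\nu}{u^\alpha}\ge\int\frac t2\,e^{-2mt}\mu(dt)>0.$$
The claim follows from $\mathbb E_TQ(T)\ge1/2$ and $J_\varepsilon(w)\le\varepsilon/\nu$.

Suppose next that $\gamma<\alpha$. Let $x^0=\mathbf 1$, and let $x^j$ be $x^0$ with coordinate $j$ negated. Give $x^0$ probability $1/2$ and each $x^j$ probability $1/(2d)$, and set $Y=\mathbb 1\{X=x^0\}$. With $a=(d-|T|)/(2d)$, we have
$$Q(T)=\frac{a/2}{1/2+a}\ge\frac a2,$$
so $\mathbb E_TQ(T)\ge1/8$.

Let $f=k_w(x^0,\cdot)-d^{-1}\sum_{j=1}^dk_w(x^j,\cdot)$. By symmetry, $f(x^0)-f(x^j)=\|f\|^2$ for all $j\ge1$. So $Y-f(X)/\|f\|^2$ is constant, and $J_\varepsilon(w)\le\varepsilon/\|f\|^2$. Finally,
$$\|f\|^2\ge1-2\kappa(u)+\kappa(2^{1/\alpha}u)\sim c_0\,(2-2^{\gamma/\alpha})\,u^\gamma,$$
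and the constant is positive because $\gamma<\alpha$. ∎
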